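# Training Complexity Bounds for Neural Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural oscillators approximate stable dynamical systems with Barron vector fields at a rate independent of the dimension. This study asks whether efficient training can also reach such a rate, given only noisy input–output experiments on a system with a hidden state. The exponent of the training time is determined up to an absolute factor for two classes. For stable systems with $d$ states, $p$ inputs and $s$ bounded derivatives, an algorithm reaches error $\varepsilon$ on a horizon $T$ in time $C(T/\varepsilon)^{c[1+(d+p)/s]}$, where $c$ is an absolute constant. It works for every distribution of bounded Lipschitz excitations and needs no observability assumption. A lower bound shows that the order of this exponent is optimal. For Barron systems with $r$ degrees of freedom, $O(\varepsilon^{-6})$ experiments suffice for every $r$ if computation is unlimited. Under a standard cryptographic assumption, however, no polynomial-time learner succeeds with $O(\varepsilon^{-(r-r_0)})$ experiments, where $r_0$ does not depend on $r$. Thus sufficient classical smoothness removes the dimension from the training exponent, whereas Barron regularity does not.

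**Keywords:** Neural oscillator; Training complexity; Nonlinear system identification; Barron class; Curse of dimensionality

## 1. Introduction

Learning the response of an unknown nonlinear system to a time-dependent load is a basic task in engineering. Neural oscillators (Rusch and Mishra, 2021) address it with a second-order ordinary differential equation (ODE) followed by a multilayer perceptron (MLP), and they are universal for causal continuous operators (Lanthaler et al., 2023). Building on Hanson and Raginsky (2020), Huang et al. (2025) showed that width $O(\varepsilon^{-2})$ suffices for stable second-order systems in the class of Barron (1993), whatever the dimension. Huang et al. (2026) added generalization bounds for global minimizers of the empirical loss. Neither result says how to find a good model, and Remark 15 of Huang et al. (2025) asks for efficient training that realizes the predicted bounds.

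Training guarantees with a hidden state are available for linear systems (Ho and Kalman, 1966; Oymak and Ozay, 2019), and finite-sample guarantees for bilinear systems (Sattar et al., 2025). For nonlinear systems, Hanson et al. (2021) bound the risk of an empirical risk minimizer. Dogariu et al. (2025) efficiently predict the next output of an unforced system from its past outputs, at a cost governed by an observability constant.

The closest algorithms learn automata and low-rank sequence models from queries (Angluin, 1987; Beimel et al., 2000; Golowich et al., 2025). The last of these tolerates approximately low rank, provided that the approximation error is a sufficiently high inverse power of the rank. For a $C^s$ system, the available bound on the rank at accuracy $\delta$ is $\delta^{-d/s}$, so this condition requires $s$ to be a large multiple of $d$.

On the negative side, pseudorandom functions obstruct the learning of circuits and neural networks (Valiant, 1984; Kharitonov, 1993; Chen et al., 2022). In those results the number of inputs tends to infinity. They do not determine the rate for an ODE of fixed dimension and bounded Barron norm.

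In this study, Section 2 sets up the problem and Section 3 states the results. The proofs are in the appendices. The contributions are as follows.

1. Theorem 1 trains a neural oscillator for every stable $C^s$ system with time exponent $O[1+(d+p)/s]$, for all $d$, $p$ and $s$. The exponent is bounded by an absolute constant whenever $s\ge(d+p)/2$.
2. Theorem 2 shows that this exponent is optimal up to an absolute factor.
3. Theorem 3 shows that the dimension-independent rate of Huang et al. (2025) cannot be attained by efficient training on their class, assuming that pseudorandom functions exist in $\mathrm{TC}^0$. The optimal time exponent grows linearly with the number of degrees of freedom.

**Notations:** $|\cdot|$ is the maximum norm, $|\cdot|_1$ is the $\ell^1$-norm, and $\sigma(y)=\max(y,0)$. The horizon $T$ is a positive integer, $U=[-1,1]^p$, and $K$ is the set of 1-Lipschitz functions $[0,T]\to U$. Constants $C$ may change from line to line. They depend on $d,p,s,S$, but not on $T$, $\varepsilon$, the particular system or the excitation law. $\tilde O(\cdot)$ hides factors $C(\log N)^C$.

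## 2. Neural Oscillator

The architecture is that of Huang et al. (2025):
$$\mathbf x''(t)=\Gamma[\mathbf x(t),\mathbf x'(t),u(t)],\qquad y(t)=\Pi[\mathbf x(t),u(0),t],\qquad \mathbf x(0)=\mathbf x'(0)=0. \tag{1}$$
Both MLPs use the activation $\sigma$, and $\Gamma$ has one hidden layer. The unknown system is
$$z'(t)=f[z(t),u(t)],\qquad z(0)=0\in\mathbb R^d,\qquad \Phi[u](t)=h[z(t)]\in\mathbb R. \tag{2}$$
Its solution is denoted by $z_u$. A second-order system with $r$ degrees of freedom has $d=2r$. Several outputs can be treated one at a time.

**Assumption 1:** For integers $s,S\ge1$, the partial derivatives of $f$ and $h$ of orders $1,\dots,s$ are continuous and bounded by $S$, and $|f(0,0)|\le S$.

**Assumption 2:** For every piecewise continuous $u:[0,T]\to U$, $|z_u|\le S$ and $|\Phi[u]|\le1$. Any two solutions driven by $u$ that are within $1/S$ of $z_u(\tau)$ at time $\tau$ satisfy
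$$|z(t)-\tilde z(t)|\le Se^{-(t-\tau)/S}|z(\tau)-\tilde z(\tau)|,\qquad \tau\le t\le T. \tag{3}$$

These systems form the class $\mathcal S(d,p,s,S,T)$. For fixed $T$, Eq. (3) follows from Assumption 1 and Grönwall's inequality after $S$ is enlarged. Its purpose is to make the dependence on $T$ polynomial.

**Setting 1:** Let $\mu$ be an unknown probability measure on $K$. A *learner* knows the class and $\varepsilon\in(0,1/2)$, and it has two sources of data.

- It may draw independent excitations from $\mu$ and read binary digits of their values at rational times.
- It may run *experiments*. In an experiment it applies a rational staircase input with values in $U$ to the system, starting from $z=0$. It obtains *readings* of the output at rational times of its choice, each with independent standard Gaussian noise.

The learner returns a *predictor*, which is a program that computes an output $y(t)$ from an excitation without further experiments. It is *successful* if, for every system in the class,
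$$\mathbb P\Big(\sup_{0\le t\le T}|y(t)-\Phi[u](t)|>\varepsilon\Big)\le\varepsilon. \tag{4}$$
The probability is over the training and a fresh $u\sim\mu$. The *time* of a learner counts the bit operations of training and of one evaluation. Each experiment and each digit read costs at least one operation.

**Informal Statement of Theorems 1 and 2:** *For stable $C^s$ systems, the best exponent of $1/\varepsilon$ in the training time has order $1+(d+p)/s$. This order is attained by a learner that returns a neural oscillator.*

**Informal Statement of Theorem 3:** *For stable Barron systems, the amount of data needed has a dimension-independent exponent. Under a cryptographic assumption, the best exponent of the training time is proportional to the dimension.*

## 3. Training Complexity Bounds of the Neural Oscillator

### 3.1. Smooth Dynamical Systems

Lemma 1 shows that the future responses of a system lie near a union of subspaces of bounded dimension. Lemma 2 finds a substitute for this union from data. Lemmas 3 and 4 turn it into a predictor, and Lemma 5 realizes the predictor by Eq. (1). The proofs are in Appendix A.

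Fix an integer $N$ and put $t_k=kT/N$. A *word* $a=a_1\cdots a_\ell$, with $\ell\le N$ and letters $a_k\in U$, represents the input equal to $a_k$ on $[t_{k-1},t_k)$. Let $F(a)$ be the resulting output at $t_\ell$. Juxtaposition denotes concatenation, and $a_{j:k}=a_j\cdots a_k$ is the empty word if $j>k$.

**Lemma 1:** *For every system in $\mathcal S(d,p,s,S,T)$ and every $\delta\in(0,1)$, the following hold.*

*(a) $|\Phi[u](t)-\Phi[\tilde u](\tilde t)|\le C(\sup|u-\tilde u|+|t-\tilde t|)$ for piecewise continuous inputs with values in $U$.*

*(b) For each $k$, there are $D\le C\delta^{-d/s}$ linear spaces of dimension at most $\kappa=s^d$ such that every function $v\mapsto F(xv)$, $x\in U^k$, is uniformly within $\delta$ of one of them.*

*(c) There is an explicit rational grid $\mathcal A\subset U$ of at most $C\delta^{-p/s}$ points, partitioned into stencils of $s^p$ points. For every $a\in U$ there are explicit weights $\lambda_b(a)$, supported on one stencil and with $\sum_b|\lambda_b(a)|\le C$, such that for all words $x,v$,*
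$$\Big|F(xav)-\sum_{b\in\mathcal A}\lambda_b(a)F(xbv)\Big|\le\delta. \tag{5}$$

For vectors $H_1,\dots,H_n$, an index set $B$ and $\eta>0$, define the norm
$$\|y\|_B=\min_{c\in\mathbb R^B}\Big\{\Big|y-\sum_{j\in B}c_jH_j\Big|+\eta|c|_1\Big\}. \tag{6}$$

**Lemma 2:** *Let at most $n$ rational vectors with $|H_i|\le1$ each lie within $2\delta$ of one of $D$ subspaces of dimension at most $\kappa$. Put $\Lambda=\lfloor\log_2n\rfloor+1$, $\eta=8\Lambda\delta$ and $L=\lceil\log_2(1/\eta)\rceil$. Suppose that $\eta<1/4$, and let $W\ge2$ be an integer. A polynomial-time algorithm that does not depend on $D$ or $\kappa$ finds at most*
$$Q_1=D\,[1+L\Lambda(1+32\Lambda)^\kappa]^{\lfloor\log n/\log W\rfloor}$$
*nonempty index sets, called bases, of size at most $Q_2=WL$. Every $H_i$ satisfies $\|H_i\|_B\le4\eta$ for some basis $B$.*

**Remark 1:** This is a form of bicriteria projective clustering; compare Feldman et al. (2007), whose bound on the number of subspaces contains $D^{O(\kappa)}$. Here $\kappa=s^d$ must be kept out of the exponent. The proof combines region growing (Awerbuch, 1985) with a heavy–light argument (Sleator and Tarjan, 1983).

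The learner is now described. Let $N$ be the least power of four with $N\ge C_0T/\varepsilon$, where $C_0=C_0(d,p,s,S)$ is large. Put
$$\delta=N^{-3},\qquad W=N^{1/2},\qquad n=\lceil N^{3+3d/s}\rceil,\qquad m=\lceil N^{3+(6d+3p)/s}\rceil. \tag{7}$$
Since $\log n/\log W\le C$, Lemmas 1 and 2 give
$$\eta=\tilde O(N^{-3}),\qquad Q_1=\tilde O(N^{3d/s}),\qquad Q_2=\tilde O(N^{1/2}). \tag{8}$$

*Step 1: quantization.* Draw $\theta$ uniformly from $\{jN^{-4}:0\le j<N^3\}$. The *thresholds* are $-1+\theta+i/N$ for $0\le i<2N$. A number $y\in[-1,1]$ is replaced by $-1+j/N$, where $j$ counts the thresholds that are at most $y$. This changes $y$ by at most $1/N$. The word of an excitation consists of its samples $u(t_1),\dots,u(t_N)$, quantized coordinatewise.

*Step 2: experiments.* Draw $n+m$ excitations, with words $\alpha^1,\dots,\alpha^n$ and $\beta^1,\dots,\beta^m$. For $0\le k\le N$, put
$$P_k=\{\alpha^i_{1:k}:i\le n\},\qquad V_k=\{\beta^j_{k+1:\ell}:j\le m,\ k\le\ell\le N\},\qquad V_k^+=V_k\cup\mathcal AV_{k+1},$$
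where $V_{N+1}=\emptyset$. Apply each of the spliced inputs $\alpha^i_{1:k}\beta^j_{k+1:N}$ and $\alpha^i_{1:k}\,b\,\beta^j_{k+2:N}$, $b\in\mathcal A$, a total of $\lceil C\delta^{-2}\log N\rceil$ times. Average the readings at the grid times, round to multiples of $\delta/4$, and clip to $[-1,1]$. This gives an estimate $H$ of $F$ on every word in $\bigcup_kP_kV_k^+$.

*Step 3: bases.* For $k\ge1$, apply Lemma 2 to the rows $(H(xv))_{v\in V_k^+}$, $x\in P_k$. This gives bases $B\subset P_k$. At $k=0$ the only basis is $P_0$. A *patch* at step $k\ge1$ is a set of words $\pi=BE\cup B'$, where $B$ is a basis at time $k-1$, $E$ is a stencil, and $B'$ is a basis at time $k$.

*Step 4: prediction.* Extend $F$, $H$ and concatenation linearly to formal combinations of words, and write $c*a=\sum_b\lambda_b(a)\,cb$. Given a word $a_{1:\ell}$, solve the linear program
$$\min\ \ \delta\sum_{k=0}^{\ell}|c_k|_1+\sum_{k=1}^{\ell}\sum_\pi\Big[\max_{v\in V_k}|H(w_{k,\pi}v)|+\delta|w_{k,\pi}|_1\Big] \tag{9}$$
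subject to
$$c_{k-1}*a_k-c_k=\sum_\pi w_{k,\pi},\qquad 1\le k\le\ell.$$
Here $c_0$ is the empty word with coefficient one, $c_k$ is supported on $P_k$, and $w_{k,\pi}$ is supported on the patch $\pi$ at step $k$. The prediction $Y_\ell$ is $H(c_\ell)$, rounded to a multiple of $1/N$ and clipped to $[-1,1]$. If the program is infeasible, $Y_\ell=0$.

**Lemma 3:** *Let $a$ be the word of a fresh excitation. With probability at least $1-C/N$, all estimates satisfy $|H-F|\le\delta$ and the following hold.*

*(a) For every $k$, some $c_k$ supported on one basis at time $k$ satisfies $|c_k|_1\le4$ and $|F(a_{1:k}v)-F(c_kv)|\le5\eta$ for all $v\in V_k^+$.*

*(b) For $1\le k\le\ell\le N$, every $w$ supported on a patch $\pi$ at step $k$ satisfies*
$$|F(w\,a_{k+1:\ell})|\le\#\pi\cdot\max_{v\in V_k}|F(wv)|.$$

**Lemma 4:** *On the event in Lemma 3, $|Y_\ell-F(a_{1:\ell})|\le2/N$ for all $\ell\le N$.*

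**Remark 2:** Tables indexed by prefixes and suffixes go back to Ho and Kalman (1966) and Angluin (1987). Golowich et al. (2025) control basis coefficients by a linear program solved when the model is used. The additional feature of Eq. (9) is the decomposition into patches. Because of it, errors are multiplied by the size of one patch rather than by the rank of the whole table, which is why every ratio $s/d$ is covered.

**Lemma 5:** *Let $\nu=N^{-4}/5$. From the output of Steps 1–3, a neural oscillator with the following property can be constructed in polynomial time. If $u\in K$ and every coordinate of every $u(t_k)$ is at least $2\nu$ from the thresholds, then $y(t)$ lies between the smallest and the largest of those $Y_\ell$ for which $t_\ell\le t\le t_\ell+3T/N$.*

**Theorem 1:** *There is an absolute constant $c$ with the following property. For all $d,p,s,S$, there is a learner that is successful on $\mathcal S(d,p,s,S,T)$ for every $T$, $\varepsilon$ and $\mu$. It uses at most*
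$$C\,(T/\varepsilon)^{14+(9d+6p)/s}$$
*experiments, all fixed before any output is read, and its time is at most*
$$C\,(T/\varepsilon)^{c[1+(d+p)/s]}. \tag{10}$$
*Within this time it also returns the weights of a neural oscillator, Eq. (1), whose output satisfies Eq. (4).*

**Theorem 2:** *For all $d,p,s$, there are $S$, $\mu$ and $c_1>0$ such that, for all small $\varepsilon$, every successful learner on $\mathcal S(d,p,s,S,1)$ needs at least*
$$c_1\,\varepsilon^{-2-\max(d,p)/s}$$
*readings. This holds even with adaptive experiments and unlimited computation.*

**Remark 3:** The exponent in Theorem 2 is at least half of $1+(d+p)/s$, so the two theorems match up to an absolute factor in the exponent. On a fixed horizon, Theorem 1 gives one absolute exponent for all $C^\infty$ systems with bounded responses, such as Duffing chains of any length. To see this, cut off the vector field outside a neighbourhood of the reachable set, rescale the output, and take $s=d+p$.

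### 3.2. Barron Dynamical Systems

The spectral Barron norm of $\varphi(z)=\int e^{\mathrm i\omega\cdot z}\hat\varphi(\omega)\,\mathrm d\omega$ is $\int(1+|\omega|_1)|\hat\varphi(\omega)|\,\mathrm d\omega$. Let $\mathcal B(r,S)$ consist of the systems
$$\mathbf x''=g(\mathbf x,\mathbf x',u),\qquad \Phi[u](t)=h[\mathbf x(t)],\qquad \mathbf x\in\mathbb R^r, \tag{11}$$
that belong to $\mathcal S(2r,1,1,S,1)$ and for which $h$ and all components of $g$ have Barron norm at most $S$.

Since $g$ is globally Lipschitz, these systems are incrementally stable on $[0,1]$ in the sense of Huang et al. (2025), with a stability bound that depends only on $r$ and $S$. Theorem 2 of that work therefore approximates them by neural oscillators of width $O(\varepsilon^{-2})$.

**Assumption 3:** There is a pseudorandom family of functions $\{\pm1\}^\lambda\to\{\pm1\}$ in $\mathrm{TC}^0$. That is, its members are computed by majority circuits of a fixed depth $L$ and of size polynomial in $\lambda$. Moreover, no randomized polynomial-time algorithm with query access distinguishes a random member from a uniformly random function with non-negligible advantage.

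Naor and Reingold (2004) derive this assumption from the decisional Diffie–Hellman assumption. Circuits are taken to be layered, with gates of odd fan-in and with inputs that are literals or constants. This normalization preserves constant depth and polynomial size.

The next lemma places such a circuit in a system whose dimension and Barron norm do not depend on the size of the circuit. The proofs for this subsection are in Appendix B.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. For integers $n,J,M$ and $q\in\mathbb R^n$, define
$$b(q)=\big(\operatorname{sign}\sin(2^j\pi q_i)\big)_{i\le n,\ 1\le j\le J},\qquad v(q)=\sum_{i=1}^n\sum_{j=1}^J\zeta\big(2M\sin(2^j\pi q_i)\big), \tag{12}$$
with $\operatorname{sign}0=1$. The string $b(q)$ lists binary digits of $q$, and $v(q)$ detects points near which a digit changes.

**Lemma 6:** *For all $n,L\ge1$, there are $S$, an explicit law $\mu$ on $K$, and explicit smooth functions $\psi_1,\dots,\psi_n,k$ with $k(1)=1$, such that the following hold with $q(u)=(\int_0^1\psi_iu\,\mathrm dt)_{i\le n}$.*

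*(a) If $u\sim\mu$, then $q(u)$ is uniform on $[0,1]^n$.*

*(b) Let $\chi:\{\pm1\}^{nJ}\to\{\pm1\}$ have a majority circuit of depth $L$ and fan-in at most $M$, where $M\ge nJ$. Put $A=2^{-J}(3M)^{-3(L+1)^2}$. Then $\mathcal B(n+L+3,S)$ contains a system that satisfies, for every piecewise continuous input with values in $U$ and every $t\in[0,1]$,*
$$\Phi[u](t)=A\,k(t)\,\zeta\big(2v(q(u))\big)\,\chi\big(b(q(u))\big). \tag{13}$$

**Remark 4:** A fixed number of oscillators cannot hold a whole layer of the circuit. The gates are therefore evaluated one after another, with one oscillator per layer, and each value is erased by reversing its computation, as in Bennett (1973). Suppressing the output near ambiguous inputs follows Daniely and Vardi (2021).

**Theorem 3:** *(a) For all $r$, $S$ and $\mu$, an estimator with unlimited computation attains Eq. (4) on $\mathcal B(r,S)$ from $C\varepsilon^{-6}$ experiments.*

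*(b) Suppose that Assumption 3 holds, and put $r_0=L+4$. For every $r>r_0$, there are $S$ and $\mu$ such that no learner with time polynomial in $1/\varepsilon$ is successful on $\mathcal B(r,S)$ using $O(\varepsilon^{-(r-r_0)})$ experiments. The experiments may be adaptive, and $\mu$ may be known.*

*(c) Under the same assumption, for $r>r_0$ and large $S$, the optimal exponent of $1/\varepsilon$ in the training time on $\mathcal B(r,S)$ lies between $r-r_0$ and $2c(r+1)$.*

**Remark 5:** Part (b) applies to every architecture and optimizer, including a neural oscillator that is trained by gradient descent and evaluated by a Runge–Kutta scheme. Part (a) shows that the obstruction is computational. A smooth cutoff of a $C^s$ function has finite Barron norm once $s>1+(d+p)/2$ (Barron, 1993). Theorem 1 thus gives a dimension-independent exponent on this smooth part of the Barron class, while Theorem 3 excludes one on the whole class.

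## 4. Conclusions

The exponent of the time needed to learn a stable nonlinear system with a hidden state has order $1+(d+p)/s$ for $C^s$ systems. Under Assumption 3, it has order $r$ for Barron systems, although their approximation and data exponents do not depend on $r$.

The learner in Theorem 1 establishes a complexity bound and is not proposed as a practical method. It uses designed experiments and linear programming, its constant $C$ grows rapidly with the dimension, and its network is larger than an optimal approximant. The exact exponents and the performance of gradient descent remain open.

## Appendix A. Proofs for Section 3.1

### A.1. Proof of Lemma 1

Let $z$ be a solution driven by $u$ with $|z(\tau)-z_u(\tau)|<S^{-2}$. By Eq. (3), it stays strictly within $1/S$ of $z_u$. Applying Eq. (3) to small perturbations of $z$ bounds the transition matrix of its variational equation by $Se^{-(t-t')/S}$ for $\tau\le t'\le t$. Hence every solution of $Y'=\partial_zf(z,u)Y+R$ on $[\tau,T]$ satisfies
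$$\sup|Y|\le S|Y(\tau)|+S^2\sup|R|. \tag{A.1}$$

A derivative of $z(t)$ of order $j\le s$, with respect to $z(\tau)$ or to one input letter, solves an equation of this form. The term $R$ is a polynomial in derivatives of lower order, and its coefficients are bounded by Assumption 1. By induction, all these derivatives are bounded by $C$. The same then holds for those of $h[z(t)]$.

(a) Apply Eq. (A.1) to the derivative along the segment from $u$ to $\tilde u$, for which $R=\partial_uf\cdot(\tilde u-u)$. The bound in time follows because $f$ is bounded on $[-S,S]^d\times U$.

(b) Cover the states reached by words of length $k$ with $C\rho^{-d}$ balls of radius $\rho<S^{-2}$, centred at such states. Let $G(z,v)$ be the output obtained by applying $v$ from the state $z$. On the ball centred at $z_0$, Taylor's theorem gives
$$\Big|G(z,v)-\sum_{|\iota|_1<s}\frac{(z-z_0)^\iota}{\iota!}\,\partial_z^\iota G(z_0,v)\Big|\le C\rho^s$$
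uniformly in $v$. The functions $\partial_z^\iota G(z_0,\cdot)$ span a space of dimension at most $s^d$. Take $\rho$ to be a small multiple of $\delta^{1/s}$.

(c) Divide $U$ into cubes whose side is a small multiple of $\delta^{1/s}$. In each cube use tensor-product Lagrange interpolation on $s^p$ equally spaced interior nodes. Its Lebesgue constant is at most $C$, and it reproduces polynomials of degree less than $s$. Taylor's theorem gives Eq. (5). ∎

### A.2. Proof of Lemma 2

The norm in Eq. (6) is computed by a linear program. It is at most the maximum norm, and it decreases as $B$ grows.

The algorithm builds a tree. A node at depth $j$ is a pair $(P,B)$ of index sets such that $\|H_i\|_B\le\rho:=2^{-j}$ for all $i\in P$. The root contains all indices and has $B=\emptyset$. A node is a leaf if $\rho\le4\eta$, so the depth is at most $L$. Any other node is split as follows.

*Clusters.* The set $P$ is partitioned in rounds. A round starts with the set $R$ of indices not yet clustered. While $R$ is nonempty, pick a centre $i_0\in R$ and put
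$$R_j=\{i\in R:\|H_i-H_{i_0}\|_B\le j\rho/(4\Lambda)\}.$$
Take the least $j\ge0$ with $\#R_{j+1}\le2\,\#R_j$. Since $2^\Lambda>n$, it satisfies $j<\Lambda$. Declare $R_j$ a cluster, postpone $R_{j+1}\setminus R_j$ to the next round, and remove $R_{j+1}$ from $R$.

Each round clusters at least half of its indices, so there are at most $\Lambda$ rounds. Every cluster has radius at most $\rho/4$. Distinct clusters of one round are more than $\rho/(4\Lambda)$ apart.

*Children.* Call a cluster heavy if it has at least $\#P/W$ members, and light otherwise. The union of the heavy clusters, if there are any, forms one child. Its basis is $B$ together with their at most $W$ centres. Each light cluster forms a child of its own, whose basis is $B$ together with its centre.

If $B'$ is the new basis and $i$ belongs to the cluster with centre $i_0$, then
$$\|H_i\|_{B'}\le\|H_i-H_{i_0}\|_B+\|H_{i_0}\|_{B'}\le\rho/4+\eta\le\rho/2.$$
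The children are therefore valid nodes. The algorithm returns the bases of the leaves, which have size at most $WL$. The nodes at each depth partition the indices, so at most $Ln^2$ distances are computed.

*Counting the leaves.* Group the indices according to their nearby subspace. For each $i$, choose $y_i$ in that subspace with $|H_i-y_i|\le2\delta$.

At a node that is split, take members of one group from distinct clusters of one round. Since $\rho>32\Lambda\delta$, their vectors satisfy
$$\|y_i\|_B\le2\rho,\qquad \|y_i-y_{i'}\|_B>\frac{\rho}{4\Lambda}-4\delta\ge\frac{\rho}{8\Lambda}.$$
A volume comparison in dimension at most $\kappa$ bounds their number by $(1+32\Lambda)^\kappa$. Thus one group meets at most $M=\Lambda(1+32\Lambda)^\kappa$ light children of a node, and at most one heavy child.

Passing to a light child divides $\#P$ by more than $W$. A path from the root therefore contains at most $J=\lfloor\log n/\log W\rfloor$ light children. Hence one group meets at most
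$$\sum_{j\le J}\binom Lj M^j\le(1+LM)^J$$
leaves. Every leaf meets some group, which proves the bound $Q_1$. ∎

### A.3. Proof of Lemma 3

Condition on $\theta$, so that all words are independent and identically distributed in a finite set. There are at most $N^C$ estimates. The Gaussian tail bound gives $|H-F|\le\delta$ for all of them with probability at least $1-1/N$. On this event, Lemma 1(b) verifies the hypothesis of Lemma 2.

The sample compression argument of Littlestone and Warmuth (1986) is used twice. Consider $n$ independent samples and a family of sets, each determined by $Q$ of the samples and one of $M$ labels. The probability that some set in the family has measure less than $1-\gamma$ and yet contains all the samples is at most
$$M\,n^Qe^{-\gamma(n-Q)}. \tag{A.2}$$
This follows by fixing the indices and the label, using the independence of the remaining samples, and taking a union bound.

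(a) The case $k=0$ is trivial. Fix $k\ge1$ and condition on the $\beta^j$. After padding with repetitions, a family of at most $Q_1$ bases of size at most $Q_2$ is determined by $Q=Q_1Q_2$ of the $\alpha^i$. Associate with the family the set of words that satisfy assertion (a) at time $k$. This set is defined through $F$, so it does not depend on the noise.

For the family computed in Step 3, the set contains every $\alpha^i$. Indeed, Lemma 2 gives coefficients with $|c|_1\le4$ and error at most $4\eta$ for $H$. The error for $F$ is then at most $4\eta+5\delta\le5\eta$.

Take $\gamma=N^{-9/4}$. By Eqs. (7) and (8),
$$\gamma(n-Q)\ge\tfrac12N^{3/4+3d/s},\qquad Q\log n=\tilde O(N^{1/2+3d/s}).$$
Thus Eq. (A.2) is at most $N^{-2}$ for large $N$. Summing over $k$, assertion (a) fails with additional probability at most $N(N^{-2}+\gamma)\le2/N$.

(b) Fix $k$ and condition on the $\alpha^i$. Consider all candidate patches $BE\cup B'$, where $B\subset P_{k-1}$ and $B'\subset P_k$ are arbitrary nonempty sets of size at most $Q_2$. There are at most $\#\mathcal A\cdot n^{2Q_2}$ candidates, each of size at most $Q_3=(s^p+1)Q_2$.

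For a candidate $\pi$, consider the columns $F_\pi(v)=(F(xv))_{x\in\pi}$, $v\in V_k$. Among them, choose a basis of their span with maximal volume. By Cramer's rule, every column is a combination of these at most $\#\pi$ columns with coefficients in $[-1,1]$.

Let $Z_\pi$ be the set of words $a$ for which $F_\pi(a_{k+1:\ell})$ is such a combination for every $\ell\ge k$. Every word in $Z_\pi$ satisfies assertion (b) for $\pi$, and $Z_\pi$ contains every $\beta^j$. The set is determined by at most $Q_3$ of the $\beta^j$ and by a label recording $\pi$ and the lengths of the chosen suffixes. There are at most $\#\mathcal A\cdot n^{2Q_2}(N+2)^{Q_3}$ labels.

Apply Eq. (A.2) to the $m$ samples with $\gamma'=N^{-9/4-(6d+3p)/s}$. The logarithm of its prefactor is $\tilde O(N^{1/2})$, whereas $\gamma'(m-Q_3)\ge N^{3/4}/2$. With probability at least $1-N^{-2}$, all candidates therefore have $Z_\pi$ of measure at least $1-\gamma'$. This includes the patches selected from the data.

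The learner uses at most $NQ_1^2\,\#\mathcal A=\tilde O(N^{1+(6d+3p)/s})$ patches in total. A fresh word misses one of their sets with probability $\tilde O(N^{-5/4})$. Adding the failure probabilities completes the proof. ∎

### A.4. Proof of Lemma 4

First, the optimal value of Eq. (9) is bounded. Take the $c_k$ from Lemma 3(a), with $c_0$ the empty word. The combination $w_k=c_{k-1}*a_k-c_k$ is supported on one patch, and $|w_k|_1\le C$.

For $v\in V_k$ and $b\in\mathcal A$, the word $bv$ lies in $V_{k-1}^+$. Lemma 3(a) and Eq. (5) therefore show that consecutive terms of the list
$$F((c_{k-1}*a_k)v),\qquad\sum_b\lambda_b(a_k)F(a_{1:k-1}bv),\qquad F(a_{1:k}v),\qquad F(c_kv)$$
differ by at most $C\eta$, $\delta$ and $5\eta$, respectively. Hence $|H(w_kv)|\le C\eta$. The program is feasible, and its optimal value is at most $CN\eta$.

Next, take any optimal solution and put $G_k=F(c_k\,a_{k+1:\ell})$. Then $G_0=F(a_{1:\ell})$ and $|G_\ell-H(c_\ell)|\le\delta|c_\ell|_1$. Eq. (5), the constraints and Lemma 3(b) give
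$$|G_{k-1}-G_k|\le\delta|c_{k-1}|_1+Q_3\sum_\pi\Big[\max_{v\in V_k}|H(w_{k,\pi}v)|+\delta|w_{k,\pi}|_1\Big].$$
Summing over $k$ bounds $|F(a_{1:\ell})-H(c_\ell)|$ by $Q_3$ times the optimal value. This is $\tilde O(N^{-3/2})$, which is at most $1/N$ for large $N$. Rounding adds at most $1/N$, and clipping does not increase the error. ∎

### A.5. Proof of Lemma 5

*The ODE stores the samples.* One oscillator satisfies $x_0''=1$, so its velocity supplies the time $t$ to $\Gamma$. Put $\omega=\nu/2$ and $\gamma=20/\nu^2$. For an input coordinate $u_i$, define
$$G_\tau=\sigma[u_i+\gamma(t-\tau)]-\sigma[\gamma(t-\tau)].$$
This quantity lies between $0$ and $u_i$. It equals $0$ for $t\le\tau-1/\gamma$ and $u_i$ for $t\ge\tau+1/\gamma$.

For each $i$ and each $k\ge1$, use the oscillator
$$x''=\gamma(\phi-x'),\qquad\phi=(G_{t_k-\omega}-G_{t_k})/\omega.$$
Its right side is a one-hidden-layer ReLU network. Since $|\phi|\le1/\omega$, also $|x'|\le1/\omega$, and integration gives $x+x'/\gamma=\int_0^t\phi$.

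For $t\ge t_k$, this integral is within $4/(\gamma\omega)$ of the mean of $u_i$ over $[t_k-\omega,t_k]$. Therefore
$$|x(t)-u_i(t_k)|\le\omega+\frac5{\gamma\omega}=\nu,\qquad t\ge t_k.$$

*The readout runs Step 4.* For each threshold $\vartheta$, the first layer clips $(x-\vartheta)/\nu$ to $[0,1]$. Under the margin hypothesis and for $t\ge t_k$, the result is exactly the bit $\mathbf 1\{u_i(t_k)\ge\vartheta\}$.

Linear programming is solvable in deterministic polynomial time (Khachiyan, 1979). By the standard simulation of algorithms by circuits, a Boolean circuit that computes $Y_\ell$ from the bits of $a_{1:\ell}$ can be constructed in polynomial time. ReLU layers evaluate it exactly, using $1-b$ for negation and $\sigma(b+b'-1)$ for conjunction. Let $\tilde Y_\ell(t)$ be the resulting output, clipped to $[-1,1]$. It equals $Y_\ell$ for $t\ge t_\ell$.

Finally, put $I_0=[0,t_2]$ and $I_\ell=[t_{\ell+1},t_{\ell+2}]$ for $1\le\ell\le N-2$. Let $\Pi$ compute
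$$y(t)=\min_{0\le\ell\le N-2}\Big\{\tilde Y_\ell(t)+\frac{3N}T\operatorname{dist}(t,I_\ell)\Big\},$$
which ReLU layers also do exactly. Some index has zero penalty, so every minimizing index has penalty at most two. All indices with penalty at most two satisfy $t_\ell\le t\le t_\ell+3T/N$. This gives both the upper and the lower bound on $y(t)$. ∎

### A.6. Proof of Theorem 1

The predictor returns $Y_\ell$ for the largest $\ell$ with $t_\ell\le t$. The staircase input of the word $a$ differs from $u$ by at most $(T+1)/N$. On the event in Lemma 3, Lemmas 1(a) and 4 give
$$|Y_\ell-\Phi[u](t)|\le CT/N\qquad\text{for }t_\ell\le t\le t_\ell+3T/N.$$

A given number is within $2\nu$ of a threshold for at most one of the $N^3$ values of $\theta$. The margin hypothesis of Lemma 5 therefore fails with probability at most $p/N^2$. For large $C_0$, both the predictor and the neural oscillator satisfy Eq. (4).

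The number of experiments is at most
$$CNnm\,\#\mathcal A\,\delta^{-2}\log N\le CN^{14+(9d+6p)/s}.$$
All tables and linear programs have size bounded by a fixed polynomial in $N$, $n$, $m$ and $\#\mathcal A$, and their entries have at most $C\log N$ bits. The degrees of the polynomial running times in Lemma 2, in linear programming and in circuit simulation are absolute constants. This proves Eq. (10). ∎

### A.7. Proof of Theorem 2

Assouad's method is used. Put $d_*=\max(d,p)$ and $k=\lfloor\varepsilon^{-1/s}\rfloor$. Let $\psi:\mathbb R^{d_*}\to[0,1]$ be smooth, supported in $(0,1)^{d_*}$, and equal to one on a set of volume at least $1/2$. For signs $\chi_i$, $i\in\{0,\dots,k-1\}^{d_*}$, put
$$\varphi_\chi(\xi)=4\varepsilon\sum_i\chi_i\,\psi(k\xi-i).$$
Its derivatives up to order $s$ are bounded independently of $\varepsilon$. Let $\xi$ be uniform on $[0,1]^{d_*}$.

If $d_*=p$, take $z_1'=-z_1+\varphi_\chi(u)$, $z_j'=-z_j$ for $j>1$, and $h=z_1$. Let $\mu$ be the law of the constant input $\xi$. Then $\Phi[u](1)=(1-e^{-1})\varphi_\chi(\xi)$.

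Otherwise take $z_j'=-jz_j+u_1$ for $1\le j\le d$. The functions $e^{-j(1-t)}$ are linearly independent, so there are smooth inputs $u^j$ for which $z(1)$ is the $j$th unit vector. Let $\mu$ be the law of $c_2\sum_j\xi_ju^j$, where $c_2>0$ is small enough that this input lies in $K$. With $h(z)=\varphi_\chi(z/c_2)$, the output is $\Phi[u](1)=\varphi_\chi(\xi)$.

Both families satisfy Assumptions 1 and 2 with a fixed $S$. In both, a reading has mean $\sum_i\chi_i\alpha_i$, where the $\alpha_i\ge0$ depend only on the input and the reading time, and $\sum_i\alpha_i\le4\varepsilon$.

Let $\mathbb P_\chi$ be the law of the data of a learner that takes at most $R$ readings, and let $\chi^i$ be $\chi$ with its $i$th sign reversed. The chain rule for relative entropy gives
$$\sum_i\mathrm{KL}(\mathbb P_\chi\,\|\,\mathbb P_{\chi^i})=2\,\mathbb E_\chi\sum_{\text{readings}}\sum_i\alpha_i^2\le32\varepsilon^2R.$$
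Suppose that $R\le k^{d_*}/(64\varepsilon^2)$. By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_\chi$ and $\mathbb P_{\chi^i}$ is at most $1/2$ on average over $i$. For uniform $\chi$ and $i$, every guess of $\chi_i$ is then wrong with probability at least $1/4$.

With probability at least $1/2$, a fresh $\xi$ satisfies $\psi(k\xi-i)=1$ for some $i$, and this $i$ is uniform. The output at time one then has sign $\chi_i$ and magnitude greater than $2\varepsilon$. The average failure probability is thus at least $1/8$, which contradicts Eq. (4) for small $\varepsilon$. ∎

## Appendix B. Proofs for Section 3.2

### B.1. Proof of Lemma 6

The system consists of $n+L+3$ oscillators. The velocities of the first $n+L+2$ serve as registers, denoted by $t,q_1,\dots,q_n,w_0,\dots,w_L$. The first has acceleration one, so it equals the time and the system is autonomous. The position $x_{\rm out}$ of the last oscillator is the output.

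*Loading the input.* Choose $n$ piecewise linear trapezoids $\phi_i$ with rational parameters, slopes at most one, a common height $c_3>0$, and disjoint supports in $(0,1/4)$. Let $\psi_i$ be smooth, supported on the plateau of $\phi_i$, with integral $1/c_3$. Set $q_i'=\psi_i(t)u$, so that $q=q(u)$ from time $1/4$ on. Let $\mu$ be the law of $\sum_i\xi_i\phi_i$ with $\xi$ uniform on $[0,1]^n$. Then $q(u)=\xi$, which proves (a).

*Instructions.* Put
$$P=(3M)^{3L+3},\qquad A_\ell=2^{-J}P^{-\ell}\quad(0\le\ell\le L+1),$$
so that $A_{L+1}=A$. Fix a smooth $\vartheta$ with $\vartheta(y)=\operatorname{sign}y$ for $|y|\ge1$, and define
$$\Theta(y)=\vartheta(2M\sin y),\qquad Z(y)=\zeta(2M\sin y).$$
Three kinds of instruction are used:

1. add $A_1Z(2^j\pi q_i)$ to $w_0$;
2. add $\pm A_1\Theta(2^j\pi q_i)$ or $\pm A_1$ to $w_1$;
3. for $2\le\ell\le L$, add $\pm A_\ell\Theta\big(w_{\ell-1}/(MA_{\ell-1})\big)$ to $w_\ell$.

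A list of $I$ instructions is executed by dividing $[1/4,1/2]$ into $I$ equal slots. Each slot carries a translated and rescaled copy of a fixed smooth bump, with integral one. The derivative of a register is the sum, over its instructions, of the bump of the slot times the quantity to be added. Only the target register and the clock change during a slot, so every instruction is executed exactly.

*The program.* First, $nJ$ instructions of the first kind set $w_0=A_1v(q)$.

Next, for a gate $G$ in layer $\ell$ and a sign $e$, a list $\mathcal P(G,e)$ is defined recursively.

- If $\ell=1$, it adds $eA_1$ times each input of $G$ to $w_1$, using instructions of the second kind.
- If $\ell>1$, it treats each input gate $G'$ of $G$ in turn. It runs $\mathcal P(G',+)$, then the instruction of the third kind with sign $e$, and then $\mathcal P(G',-)$.

The program runs $\mathcal P(G,+)$ for the output gate $G$. Its total length satisfies $I\le2(3M)^L$.

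Suppose that $v(q)<1$. Then $|2M\sin(2^j\pi q_i)|>1$ for all $i,j$, so the values $\Theta(2^j\pi q_i)$ are exactly the bits $b(q)$. Also, $\Theta(j/M)=\operatorname{sign}j$ for every integer $j$ with $1\le|j|\le M$.

Induction on $\ell$ now gives the following. If $w_1,\dots,w_{\ell-1}$ are zero, then $\mathcal P(G,e)$ adds $eA_\ell$ times the sum of the inputs of $G$ to $w_\ell$, and it returns $w_1,\dots,w_{\ell-1}$ to zero. At time $1/2$, therefore,
$$\Theta\big(w_L/(MA_L)\big)=\chi(b(q)).$$

*The output.* Let $\beta\ge0$ be smooth and supported in $(1/2,1)$, with $\int(1-t)\beta(t)\,\mathrm dt=1$. Set
$$x_{\rm out}''=A\,\beta(t)\,\zeta(2w_0/A_1)\,\Theta\big(w_L/(MA_L)\big).$$
Eq. (13) follows with $k(t)=\int_0^t(t-\tau)\beta(\tau)\,\mathrm d\tau\in[0,1]$. If $v(q)\ge1$, both sides of Eq. (13) vanish, whatever the other registers contain.

*The Barron norms.* For $\varphi(z)=\int e^{\mathrm i\omega\cdot z}\,\mathrm d\mathfrak m(\omega)$, let $\|\varphi\|_0$ be the total variation of $\mathfrak m$, and let $\|\varphi\|_1=\int(1+|\omega|_1)\,\mathrm d|\mathfrak m|$. Convolution of the measures gives
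$$\|\varphi\tilde\varphi\|_0\le\|\varphi\|_0\|\tilde\varphi\|_0,\qquad\|\varphi\tilde\varphi\|_1\le\|\varphi\|_1\|\tilde\varphi\|_0+\|\varphi\|_0\|\tilde\varphi\|_1. \tag{B.1}$$
Replacing a scalar argument $y$ by $ay+a'$, $a\ne0$, preserves $\|\cdot\|_0$ and multiplies $\|\cdot\|_1$ by at most $\max(1,|a|)$.

The bounded periodic functions $\Theta$ and $Z$ have third derivatives bounded by $CM^3$. Their Fourier series therefore give $\|\Theta\|_1,\|Z\|_1\le CM^3$. The bump of a slot has $\|\cdot\|_1\le CI^2$.

An instruction of amplitude $A_\ell$ dilates its argument by at most $\pi/A_{\ell-1}$. Its norm is thus at most
$$CA_\ell I^2M^3/A_{\ell-1}=CI^2M^3/P.$$
The sum over all instructions is at most $CI^3M^3/P\le C$. By Eq. (B.1), the output acceleration has norm at most
$$CAM^3(1/A_1+1/A_L)\le C.$$
These constants depend only on $n$ and $L$.

All accelerations are consequently bounded for $u\in U$, so the states remain in a fixed box on $[0,1]$. Multiply the accelerations and the readout $x_{\rm out}$ by fixed smooth compactly supported cutoffs that equal one on this box and for $u\in U$. The responses do not change. The Fourier measures become absolutely continuous, and their norms stay bounded by Eq. (B.1). The clock, loading and readout terms become fixed smooth compactly supported functions.

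The Barron bound implies Assumption 1 with $s=1$. Assumption 2 follows from $A\le1$, the bound on the states and Grönwall's inequality, for some $S=S(n,L)$. ∎

### B.2. Proof of Theorem 3

(a) Consider a function of Barron norm at most $S$ on the box $[-S,S]^{2r}\times U$. Removing its frequencies with $|\omega|_1>1/\varepsilon$ changes it by at most $S\varepsilon$. What remains is a bounded multiple of an average of cosines, each of which is $1/\varepsilon$-Lipschitz.

Sample $C\varepsilon^{-2}\log(1/\varepsilon)$ of these cosines. Hoeffding's inequality on a grid of spacing $\varepsilon^2$ shows that some sample has uniform error at most $C\varepsilon$. Rounding the frequencies, phases and common amplitude to multiples of $\varepsilon$ adds at most $C\varepsilon$.

Apply this to $h$ and to each component of $g$, and choose one system from $\mathcal B(r,S)$ for each list of rounded parameters that occurs. This gives at most $\exp[C\varepsilon^{-2}\log^2(1/\varepsilon)]$ representatives. By Grönwall's inequality, every system in the class is within $C\varepsilon$ of a representative, for all inputs and times.

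Draw $n_*=\lceil C\varepsilon^{-3}\log^2(1/\varepsilon)\rceil$ excitations. Apply a staircase $\varepsilon$-approximation of each one $C\varepsilon^{-2}\log(1/\varepsilon)$ times, and average the readings on a time grid of spacing $\varepsilon$. By Lemma 1(a), this determines all $n_*$ responses uniformly to within $C\varepsilon$, with probability at least $1-\varepsilon$.

Return a representative that fits the estimates best in the maximum norm. It is within $C'\varepsilon$ of the true system on all drawn excitations. A representative whose error exceeds $C'\varepsilon$ with $\mu$-probability more than $\varepsilon$ has this property with probability at most $e^{-\varepsilon n_*}$. A union bound and a rescaling of $\varepsilon$ give Eq. (4). The number of experiments is at most $C\varepsilon^{-5}\log^3(1/\varepsilon)\le C\varepsilon^{-6}$.

(b) Put $n=r-L-3$, so that $r-r_0=n-1$, and take $S$ and $\mu$ from Lemma 6. Suppose that a successful polynomial-time learner uses $R=O(\varepsilon^{-(n-1)})$ experiments.

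For a security parameter $\lambda$, let $M\ge\lambda$ be a polynomial bound on the circuit size in Assumption 3. Put
$$J=\lceil6n(L+1)^2\log_2(3M)\rceil,\qquad\varepsilon=A/2.$$
Then $1/\varepsilon$ is polynomially bounded in $\lambda$, and $nJ\le\lambda$ for large $\lambda$. Moreover, $1/\varepsilon\le2\cdot2^{J[1+1/(2n)]}$, which gives
$$R=O\big(2^{J(n-1/2)}\big)=o\big(2^{nJ}\big). \tag{B.2}$$

A distinguisher is now constructed. Given an oracle on $\{\pm1\}^\lambda$, let $\chi$ be its restriction to strings whose last $\lambda-nJ$ entries equal one. Run the learner, and answer its experiments by Eq. (13) plus Gaussian noise. Then draw a fresh $u\sim\mu$ and evaluate the predictor. Accept if the sign of $y(1)$ equals $\chi(b(q(u)))$. Reject if the learner exceeds its bound on time or experiments.

This simulation takes polynomial time and needs only one oracle query per experiment. For every $\chi$, the function $q\mapsto\zeta(2v(q))\chi(b(q))$ has Lipschitz constant at most $CnJM2^J$, because its first factor vanishes wherever a bit changes. It therefore suffices to compute $q(u)$ by quadrature to inverse-polynomial accuracy and to query the oracle at the computed point. Gaussians of unit variance whose means differ by $\iota$ have total variation distance at most $\iota$. Sufficient polynomial precision in the quadrature and sampling thus changes the law of the whole simulation by $o(1)$.

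Suppose that the oracle is pseudorandom. By Lemma 6, the simulated responses are those of a system in $\mathcal B(r,S)$. For a fresh excitation, $v(q(u))=0$ with probability at least $1-nJ/M$. In that case $\Phi[u](1)=2\varepsilon\,\chi(b(q(u)))$. By Eq. (4), the distinguisher accepts with probability $1-o(1)$.

Suppose instead that the oracle is uniformly random. The fresh string $b(q(u))$ is uniform on $\{\pm1\}^{nJ}$ and independent of the training. By Eq. (B.2), it has already been queried with probability $o(1)$. The distinguisher therefore accepts with probability at most $1/2+o(1)$. This contradicts Assumption 3.

(c) The time of a learner is at least its number of experiments, so the lower bound follows from (b). The upper bound is Theorem 1 with $d=2r$ and $p=s=T=1$. ∎
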